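\documentclass[prl,onecolumn,amsmath,amssymb,10pt]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sst}{\Sigma_{\rm st}}
\newcommand{\fst}{f_c^{\rm st}}
\newcommand{\detp}{{\det}_+}

\begin{document}

\title{Driven manifolds in high dimension: when the annealed bound is the exact depinning threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the force $f_c$ at which a massless elastic manifold with $L^d$ sites, embedded in an isotropic Gaussian random medium of dimension $N$, typically loses its last stable equilibrium. We take $N\to\infty$ before $L\to\infty$, and keep the center of mass in a window that is wider than $L^{(4-d)/2}$ and subexponential in the volume. Fyodorov and Le Doussal bounded $f_c$ from above through the annealed complexity of minima, and asked whether the bound is attained. For the Gaussian-shaped correlator we prove that it is attained in $d=1,2$ at every disorder strength, and in $d=3$ at sufficiently weak or sufficiently strong disorder. The quenched and annealed complexities then agree at all forces below $f_c$, and the weak disorder limit gives the exact prefactor of the Larkin--Ovchinnikov law. For every smooth correlator the bound, when nonzero, is strict in $d\ge5$, and in $d=4$ at weak disorder. For $d\le 3$ it is attained at sufficiently strong disorder if the force correlations are $O(|u|^{-2d/(4-d)})$, and it is never attained otherwise.
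\end{abstract}

\maketitle

A vortex line or a domain wall in a disordered material stays at rest under a weak force and slides under a strong one. The argument of Larkin and Ovchinnikov \cite{LO} gives the order of magnitude of the threshold between the two regimes. Its actual value is much harder to obtain, since it is set by the most strongly pinned among exponentially many metastable states.

We consider the standard model of this situation \cite{MP,FLD}. Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ and $n=L^d$. Let $A=-t\Delta$ be the lattice elastic matrix, with $t>0$ and eigenvalues $A_k=2t\sum_{i}(1-\cos k_i)$. A configuration $u=(u_x)_{x\in\Omega}$, $u_x\in\R^N$, has energy
\begin{equation}\label{H}
{\cal H}[u]=\frac12\sum_{x,y}A_{xy}\,u_x\cdot u_y+\sum_xV_x(u_x)-\sqrt N f\sum_xu_{x,1}.
\end{equation}
The $V_x$ are independent centered Gaussian potentials with force correlations
\begin{equation}\label{cov}
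\E\,\partial_iV_x(u)\,\partial_lV_x(u-w)=\rho(s)\,\delta_{il}+\rho'(s)\frac{w_iw_l}{N},\qquad s=\frac{|w|^2}{2N},\qquad \rho(s)=\int e^{-qs}\nu(dq).
\end{equation}
Throughout, $\nu$ is a probability measure on $(0,\infty)$ with mean one and all moments finite. A potential with covariance $NB(|w|^2/N)$ corresponds to $\rho(s)=-2B'(2s)$, in units where $-2B'(0)=4B''(0)=1$. Large $t$ thus means weak disorder. The Gaussian-shaped correlator is $\rho(s)=e^{-s}$.

In the absence of a mass, equilibria have to be counted in a window \cite{FLRT,FLD}. Let ${\cal N}_f$ be the number of stationary points of \eqref{H} with positive definite Hessian whose center of mass $\bar u=n^{-1}\sum_xu_x$ satisfies $|\bar u|\le W\sqrt N$. We allow any $W=W_L\ge1$ with
\begin{equation}\label{window}
W/L^{(4-d)/2}\to\infty,\qquad \log W=o(L^d).
\end{equation}
We say that a statement holds {\it typically} if, for every sufficiently large $L$, its probability tends to one as $N\to\infty$. Following \cite{FLD}, the depinning threshold $f_c$ is the smallest number such that ${\cal N}_f=0$ typically for each $f>f_c$.

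Write $\int_k$ for the average over the Brillouin zone and $I_p(\mu)=\int_k(A_k+\mu)^{-p}$. The Larkin mass $\mu_c>0$ solves $I_2(\mu_c)=1$. It always exists for $d\le4$, and for $d\ge5$ we assume $I_2(0)>1$ so that it does. Fyodorov and Le Doussal \cite{FLD} found the annealed complexity of minima at zero mass and deduced a bound on the threshold:
\begin{equation}\label{FLD}
\Sst=\int_k\log\Big(1+\frac{\mu_c}{A_k}\Big)-\mu_cI_1(\mu_c)-\frac{\mu_c^2}2,\qquad f_c\le\fst:=\sqrt{2\Sst}.
\end{equation}
In their units $\fst=\sqrt{4|B'(0)|\Sst}$. They left open whether \eqref{FLD} is an equality, and whether the quenched and annealed complexities coincide.

The annealed complexities at positive mass were later established by Ben Arous, Bourgade and McKenna \cite{BBM}. The large $N$ thermodynamics was solved by Ben Arous and Kivimae \cite{BK1,BK2}, who point out in \cite{BK2} that no rigorous link between the Larkin mass and depinning appears to be known. For certain spherical spin glasses, second moment arguments show that annealed counts are typical \cite{Subag,HS}. For elastic systems the evidence has pointed the other way. At $N=1$ the simulations of \cite{FLRT} place $f_c$ strictly below the bound given by the mean total number of equilibria. For a particle in a parabolic well, a replica calculation gives a quenched complexity that is smaller than the annealed one and depends on the whole correlator \cite{LLR}.

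The goal of this work is to show that \eqref{FLD} nevertheless gives the exact threshold in the cases listed below, and to identify where it fails. We say that {\it the annealed count is exact} if, for every window \eqref{window}, every $0\le f<\fst$ and every $\varepsilon>0$, typically
\begin{equation}\label{exact}
\Big|\frac{\log{\cal N}_f}{Nn}-\Big(\Sst-\frac{f^2}2\Big)\Big|\le\varepsilon .
\end{equation}

\begin{theorem}\label{T1}
The annealed count is exact, and $f_c=\fst$, in each of the following cases:

(a) $d=1$, any $t>0$, and $s^2|\rho'(s)|\le(1-\rho(s))^2$ for all $s$. This includes $\rho=e^{-s}$ and $\rho=(1+s/a)^{-a}$ with $a\ge1$.

(b) $d=2$, any $t>0$, and $\rho=e^{-s}$.

(c) $d=3$, $t$ sufficiently large, and $\rho=e^{-s}$.

(d) $d\le3$, $s^{d/(4-d)}\rho(s)$ bounded, and $t$ sufficiently small (depending on $\rho$).
\end{theorem}

As $t\to\infty$ one has $\Sst\sim\frac{4-d}{2d}\mu_c^2$, with $\mu_c$ given by its continuum value \cite{FLD}. Cases (a)--(c) therefore fix the prefactor of the Larkin--Ovchinnikov law at large $N$:
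\begin{equation}
f_c\sim\frac{\sqrt3}{(16t)^{1/3}}\quad(d=1),\qquad f_c\sim\frac1{4\pi t}\quad(d=2),\qquad f_c\sim\frac1{64\sqrt3\,\pi^2t^3}\quad(d=3).
\end{equation}

\begin{theorem}\label{T2}
Suppose that (a) $d\le3$ and $s^{d/(4-d)}\rho(s)$ is unbounded, or (b) $d=4$ and $t>1/(4\pi)$, or (c) $d\ge5$ and $I_2(0)>1$. Then for every $f_0>0$ there is $c>0$ such that, for each $f\ge f_0$, typically ${\cal N}_f\le e^{Nn(\Sst-f^2/2-c)}$. In particular $f_c<\fst$.
\end{theorem}

For the Gaussian-shaped correlator at weak disorder, the annealed threshold is thus exact precisely when $d<4$. The decay exponent $\alpha:=d/(4-d)$ in Theorem \ref{T1}(d) is sharp.

Below, $o_L(1)$ denotes a quantity that does not depend on $N$ and vanishes as $L\to\infty$. Norms of configurations are Euclidean norms summed over all sites.

\medskip
{\bf Mean number of stable equilibria}. Let ${\cal K}=A+\bigoplus_x\nabla^2V_x(0)$. Set $\detp M=\det M$ if $M>0$ and $\detp M=0$ otherwise. The gradient and the Hessian at a point are independent, and $\sum_x(Au)_x=0$. The Kac--Rice formula \cite{AW} therefore reads
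\begin{equation}\label{KR}
\E{\cal N}_f=\E\,\detp{\cal K}\;e^{-Nnf^2/2}\int_{|\bar u|\le W\sqrt N}\frac{du}{(2\pi)^{Nn/2}}\,e^{-|Au|^2/2}.
\end{equation}
The integral is at most $(W\sqrt{en})^N\prod_{k\ne0}A_k^{-N}$. For the determinant we use the formula of \cite{FLD}, proved in \cite[Theorems 2.2 and 2.4]{BBM}. Let $\mu_L$ solve $n^{-1}\sum_k(A_k+\mu_L)^{-2}=1$. Then for $0<\mu<\mu_L$,
\begin{equation}\label{BBM}
\lim_{N\to\infty}\frac{\log\E\,\detp({\cal K}+\mu)}{Nn}=\frac1n\sum_k\Big[\log(A_k+\mu_L)-\frac{\mu_L-\mu}{A_k+\mu_L}\Big]-\frac{(\mu_L-\mu)^2}2 .
\end{equation}
Since $\detp{\cal K}\le\detp({\cal K}+\mu)$, we may let $\mu\downarrow0$. As $\mu_L\to\mu_c$, we obtain
\begin{equation}\label{upper}
\limsup_{N\to\infty}\frac{\log\E{\cal N}_f}{Nn}\le\Sst-\frac{f^2}2+o_L(1).
\end{equation}
Markov's inequality gives $f_c\le\fst$ and the upper half of \eqref{exact}.

\medskip
{\bf A criterion for exactness}. The lower half follows from an inequality indexed by the single variable $s$. Put $\kappa=-\rho'$, $\xi_c=\mu_c+I_1(\mu_c)$, and
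\begin{equation}\label{jwb}
j=\frac s{1-\rho(s)},\qquad\omega=\frac{1+\kappa(s)}{2\kappa(s)},\qquad\beta=\frac{1-\rho(s)}{1+\rho(s)},\qquad\phi(r)=\frac{r-1-\log r}2 .
\end{equation}
Here $j,\omega\ge1$, with $j=1$ at $s=0$, and $\xi_c=\min_\mu(\mu+I_1(\mu))\le2$. Define
\begin{align}
\Lambda_j(X)&=\sup_{Y>0}\Big\{\int_k\frac12\log\frac{(A_k+X)^2+Y^2}{A_k^2}-\frac j2Y^2\Big\},\qquad
\Phi(j,\omega)=\inf_{X\in\R}\Big\{\Lambda_j(X)-\xi_cX+\frac\omega2X^2\Big\},\label{Lam}\\
\Gamma(j)&=\sup_{\lambda\ge0}\Big\{\int_k\big[1-(1-\lambda^2/A_k^2)_+^2\big]-2j\lambda^2\Big\}\ \ge0 .\label{Gam}
\end{align}

\begin{theorem}\label{T3}
For $d\le3$ there is a constant $c_d>0$ such that the annealed count is exact whenever
\begin{gather}
\Phi(j,\omega)+\phi(1+\beta)\,\Gamma(j)\ \ge\ (1-\beta)\,\Sst\qquad\text{for all }s\ge0,\label{crit}\\
(1+\Sst)\,t^{2\alpha}\limsup_{s\to\infty}s^\alpha\rho(s)\le c_d .\label{tail}
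\end{gather}
\end{theorem}

Section 4 of the Supplementary Material (SM) verifies these conditions in the four cases of Theorem \ref{T1}.

A direct second moment proof would have to control pairs of configurations whose distance varies arbitrarily along the manifold. We avoid this by planting an equilibrium, an idea familiar from random constraint satisfaction \cite{ACO}. In a planted model the overlap matrix concentrates after a small perturbation \cite{Barbier,CI}, so it inherits the translation symmetry of the lattice. Only pairs at uniform distance then need to be examined.

\medskip
{\bf Planted equilibrium}. Extend each $V_x$ to $\R^{N+1}$, with coordinates $0,1,\dots,N$, keeping the formula \eqref{cov}. Call its law $\PP$. The original model lives on the hyperplane $u_{x,0}=0$. On this hyperplane $\partial_0V_x$ is independent of $V_x$, and this auxiliary field will do the counting. Given $f<\fst$, choose $f'>0$ with $F:=(f^2+f'^2)/2<\Sst$, and set ${\bf f}=f'{\bf e}_0+f{\bf e}_1$.

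Let $\pi$ be the uniform law on frames $g=(g_x)_{x\in\Omega}$ in ${\rm span}({\bf e}_2,\dots,{\bf e}_N)$ with $g_x\cdot g_y=N\delta_{xy}$. Let $\tilde A$ be $A$ with its zero eigenvalue replaced by $\tilde A_0=2/(W\sqrt n)$. Put $u=\tilde A^{-1}g$, so that $|\bar u|=W\sqrt N/2$. Define observables and targets by
\begin{equation}
{\cal O}_x=\Big(\nabla V_x(u_x),\ \frac{{\rm Tr}\,\nabla^2V_x(u_x)}{\varsigma_N}\Big),\qquad T_x=\big(\sqrt N{\bf f}-(Au)_x,\ \sqrt N\xi\big),\qquad\xi=\xi_c+\delta,
\end{equation}
where $0<\delta\le1$ and $\varsigma_N^2=(N+1)(N+3)/N$. For fixed $g$ the vector ${\cal O}$ is standard Gaussian under $\PP$. Let $\gamma_\epsilon$ be the centered Gaussian density with covariance $\epsilon{\bf 1}$, take $\epsilon=n^{-2}$, and set
\begin{equation}
{\cal L}(g,V)=\frac{\gamma_\epsilon(T-\sqrt{1-\epsilon}\,{\cal O})}{\gamma_1(T)}=\frac{\gamma_\epsilon({\cal O}-\sqrt{1-\epsilon}\,T)}{\gamma_1({\cal O})},\qquad
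\tilde\PP(dg,dV)={\cal L}(g,V)\,\pi(dg)\,\PP(dV).
\end{equation}
Under $\tilde\PP$, given $g$, the vector ${\cal O}$ has mean $\sqrt{1-\epsilon}\,T$ and covariance $\epsilon{\bf 1}$, while the part of $V$ independent of ${\cal O}$ is unchanged. Let $\cal S$ be the relative entropy of the $V$-marginal of $\tilde\PP$ with respect to $\PP$.

For two frames let $Q_{xy}=g^1_x\cdot g^2_y/N$. In SM 2 we show that, at fixed $L$, $\E[{\cal L}(g^1,V){\cal L}(g^2,V)]=e^{Nn{\cal C}(Q)+O(1)}$ with ${\cal C}$ continuous on $\|Q\|\le1$. Set
\[
\Psi(Q)={\cal C}(Q)+\frac1{2n}\log\det(1-QQ^T).
\]
Let $\cal Q$ be the set of symmetric, translation invariant matrices with $0\le Q\le1$. The next three statements are proved in SM 1, 2 and 3 respectively.

\begin{proposition}\label{P4}
At fixed $L$, $\ \limsup_{N\to\infty}{\cal S}/N\le n\max_{\cal Q}\Psi$.
\end{proposition}

\begin{proposition}\label{P5}
Under the hypotheses of Theorem \ref{T3}, there is $\delta>0$, independent of $L$, such that $n\max_{\cal Q}\Psi\le o_L(1)$.
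\end{proposition}

\begin{lemma}\label{L6}
There are $r,C>0$, independent of $L$, such that typically under $\tilde\PP$
\begin{equation}\label{well}
|Au+\nabla V(u)-\sqrt N{\bf f}|\le C\sqrt{N/n},\qquad \frac\delta2\le A+\nabla^2V(u')\le C\quad\text{whenever }|u'-u|\le r\sqrt N .
\end{equation}
\end{lemma}

{\it Proof of Theorem \ref{T3}.} By the two propositions, ${\cal S}\le\eta N$ for large $N$, where $0<\eta=o_L(1)$. Let $\cal E$ be the set of $V$ for which \eqref{well} holds for some frame $g$. The entropy inequality gives $\tilde\PP({\cal E})\log(1/\PP({\cal E}))\le{\cal S}+\log2$. By Lemma \ref{L6}, it follows that $\PP({\cal E})\ge e^{-2\eta N}$ for large $N$.

We amplify this probability by concentration, as is customary after a second moment bound \cite{Frieze,HS}. By Borell's isoperimetric inequality, typically under $\PP$ one has $V=V^*+h$ with $V^*\in{\cal E}$ and Cameron--Martin norm $\|h\|\le3\sqrt{\eta N}$. For a unit vector $e$, \eqref{cov} gives ${\rm Var}\,\partial_e^mV_x=c_mN^{1-m}$, and hence
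\begin{equation}\label{CM}
\sup|\partial_e^mh_x|\le\sqrt{c_m}\,N^{(1-m)/2}\|h_x\| .
\end{equation}
So $V$ itself satisfies \eqref{well}, with first bound $o_L(1)\sqrt N$ and with Hessian between $\delta/4$ and $2C$.

Restrict the energy to the hyperplane $u'_{x,0}=0$, which contains $u$. It is uniformly convex on the ball of radius $r\sqrt N$ and has a small gradient at the center. It therefore has a nondegenerate minimum $u'$ with $|u'-u|\le o_L(1)\sqrt N$. This is a stable equilibrium of \eqref{H} inside the window. The $0$-component of \eqref{well} and the upper bound on the Hessian give
\[
\sum_x\partial_0V_x(u'_x)\ge n\sqrt N\,(f'-o_L(1)).
\]
Now condition on the original potential. At each of its ${\cal N}_f$ stable equilibria the left side is a centered Gaussian of variance $n$. A union bound shows that typically ${\cal N}_f\ge e^{Nn(f'^2/2-o_L(1))}$. Since $f'^2/2$ can be taken arbitrarily close to $\Sst-f^2/2$, this proves \eqref{exact}. \qed

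\medskip
{\bf Failure of the annealed bound}. The mechanism behind Theorem \ref{T2} is that of the generalized random energy model \cite{Derrida}. An equilibrium that dominates \eqref{KR} draws part of its pinning force from the slowly varying component of the disorder. There may be too few coarse-grained shapes for any of them to receive that much force. For small $\lambda>0$ put
\[
s_\lambda=\int_k\max(A_k,\lambda)^{-2},\qquad R_\lambda=\int_k{\bf 1}_{A_k\le\lambda}\log\frac{3\lambda}{A_k}.
\]
We first show that the conclusion of Theorem \ref{T2} holds if, for some such $\lambda$ and some $\tau\ge0$,
\begin{equation}\label{fail}
R_\lambda<\frac{f_0^2}2\,\frac{\rho(\tau+s_\lambda)^2}{\rho(\tau)} .
\end{equation}

Write $u=(z,v)$, where $z_x=u_{x,1}$ and $v_x\in\R^{N-1}$. Enlarge the window to $|\bar z|,|\bar v|\le W\sqrt N$, which changes \eqref{KR} by a factor polynomial in $N$. Under the normalized weight in \eqref{KR}, $Az$ and $Av$ are then independent standard Gaussians on the subspaces of zero sum. Let $v_k$ be the components of $v$ in an orthonormal eigenbasis of $A$, and let $n_\lambda=\#\{k:0<A_k\le\lambda\}$. Call $u$ {\it regular} if
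\[
\max_x|z_x|\le N,\qquad\sum_{0<A_k\le\lambda}A_k^2|v_k|^2\le2Nn_\lambda,\qquad\sum_{A_k>\lambda}|v_k|^2\le2N\sum_{A_k>\lambda}A_k^{-2}.
\]
By Gaussian and $\chi^2$ tail bounds, the other configurations contribute a fraction at most $e^{-cNn}$ of \eqref{KR}, with $c>0$ independent of large $L$.

Cover the ellipsoid of low modes by at most $\prod_{0<A_k\le\lambda}(3\lambda/A_k)^N$ balls of radius $\sqrt{2Nn_\lambda}/\lambda$. Cover the range of the zero mode by at most $(3W\sqrt n)^N$ balls of radius $\sqrt N$. Both counts follow by comparing volumes. Setting the high modes to zero, we assign to each regular $v$ a center $v^*$ from a deterministic set of size at most $e^{Nn(R_\lambda+o_L(1))}$, with $|v-v^*|^2\le2Nn(s_\lambda+o_L(1))$.

Split $V=V'+V''$ into independent fields with measures $e^{-\tau q}\nu(dq)$ and $(1-e^{-\tau q})\nu(dq)$ in \eqref{cov}. The variable $\Theta(z,v^*)=\sum_x\partial_1V'_x(z_x,v^*_x)$ has variance $n\rho(\tau)$. Its supremum over $\max|z_x|\le N$ has mean $O(\sqrt{\log N})$ at fixed $L$. Fix $R'$ strictly between the two sides of \eqref{fail}. Gaussian concentration and a union bound show that typically
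\begin{equation}\label{Theta}
\Theta(z,v^*)\le n\sqrt{2N\rho(\tau)R'}\qquad\text{for all such $z$ and all centers }v^* .
\end{equation}

It remains to apply the Kac--Rice formula to regular equilibria that satisfy the inequality \eqref{Theta} at their own center. Fischer's inequality gives $\detp{\cal K}\le\detp{\cal K}_{zz}\,\detp{\cal K}_{vv}$. The first factor is at most $N^n$ outside an event of probability $e^{-cN^3}$, which is negligible by Cauchy--Schwarz. The mean of the second is bounded using \eqref{BBM} with $N-1$ components.

Reflect each $V'_x$ and $V''_x$ in the hyperplane where the first coordinate equals $z_x$. The variables $\Theta$ and $\partial_1V_x(u_x)$ are odd, while ${\cal K}_{zz}$, ${\cal K}_{vv}$ and the other components of the gradient are even. The two groups are therefore independent. Put $\rho_x=\rho(\tau+|v_x-v^*_x|^2/2N)$. Given that $u$ is stationary, $\Theta$ is Gaussian with mean $\sum_x\rho_x(\sqrt Nf-(Az)_x)$ and variance $n\rho(\tau)-\sum_x\rho_x^2$. After averaging over $Az$, its variance is at most $n\rho(\tau)$. By convexity of $\rho$, its mean is then at least $n\sqrt Nf\rho(\tau+s_\lambda+o_L(1))$. By the choice of $R'$, the inequality \eqref{Theta} costs a further factor $e^{-cNn}$ in \eqref{KR}, uniformly in $f\ge f_0$. Markov's inequality gives the conclusion of Theorem \ref{T2}.

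Finally we check \eqref{fail} as $\lambda\to0$, where $R_\lambda=O(\lambda^{d/2})$.

For $d\ge5$, $s_\lambda$ is bounded, and $\tau=0$ works.

For $d=4$, $s_\lambda\sim\log(1/\lambda)/(16\pi^2t^2)$, and $\rho(s)\ge e^{-s}$ by Jensen's inequality. So $\tau=0$ works when $16\pi^2t^2>1$.

For $d\le3$, $s_\lambda\asymp\lambda^{(d-4)/2}$, so $R_\lambda=O(s_\lambda^{-\alpha})$. Suppose that \eqref{fail} with $\tau=s_\lambda$ failed for all small $\lambda$. Then $\chi(s)=s^\alpha\rho(s)$ would satisfy $\chi(2s)^2\le C\chi(s)$ for all large $s$, and would be bounded. This proves Theorem \ref{T2}. \qed

\medskip
Several questions remain. Condition \eqref{crit} is sufficient, and we do not claim that it is necessary. For $\rho=e^{-s}$ we have not decided the cases $d=3$ at intermediate $t$ and $d=4$ at $t\le1/(4\pi)$. We have not computed $f_c$ in the cases of Theorem \ref{T2}, nor treated the opposite order of the limits in $N$ and $L$. Each stable equilibrium pins an open set of initial conditions under gradient flow, but our results do not determine the force at which a manifold prepared flat begins to slide.

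\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

We prove Propositions \ref{P4} and \ref{P5} and Lemma \ref{L6}, and then deduce Theorem \ref{T1} from Theorem \ref{T3}.

\section{1. Reduction to translation invariant overlaps}

We prove Proposition \ref{P4}. In this section $L$ is fixed, and constants may depend on it. The perturbation used in \cite{Barbier} is a generic matrix, which breaks the lattice symmetry. We give a direct argument with a symmetric perturbation.

{\bf Side information}. Under $\tilde\PP$ observe $y_\theta=\theta g+B_\theta$, where $B$ is an independent standard Brownian motion. Let
\[
Z_\theta=\int{\cal L}(g,V)\,e^{y_\theta\cdot g-\theta nN/2}\,\pi(dg).
\]
This is the density of $(V,y_\theta)$ with respect to the law of $(V,B_\theta)$ under $\PP$. Let $\hat g_\theta$ and ${\rm Cov}_\theta$ be the conditional mean and covariance of $g$ given $(V,y_\theta)$. The filtering equations \cite{LS} read
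\begin{equation}\label{filter}
d\log Z_\theta=\tfrac12|\hat g_\theta|^2d\theta+\hat g_\theta\cdot d\tilde B_\theta,\qquad d\hat g_\theta={\rm Cov}_\theta\,d\tilde B_\theta,
\end{equation}
where $\tilde B$ is a Brownian motion. In particular ${\cal S}=\tilde\E\log Z_0\le\tilde\E\log Z_\theta$.

The function $M(\theta)=\tilde\E|\hat g_\theta|^2$ increases, is at most $nN$, and has derivative $\tilde\E\|{\rm Cov}_\theta\|_{\rm HS}^2$. Fix $\eta\in(0,1)$. Averaging over $[0,\eta]$ and using Markov's inequality, we find a deterministic $\theta\le\eta$ such that
\begin{equation}\label{good}
\tilde\E\|{\rm Cov}_\theta\|^2_{\rm HS}\le\frac{3nN}\eta,\qquad\tilde\E|\hat g_{\theta+\eta^2}-\hat g_\theta|^2=M(\theta+\eta^2)-M(\theta)\le3\eta nN .
\end{equation}
For a unit vector $a\in\R^\Omega$ write $g(a)=\sum_xa_xg_x$, so that $|g(a)|^2=N$. Let $Z^a$ be the density obtained when, between the times $\theta$ and $\theta+\eta^2$, only the component $y(a)$ is observed.

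{\bf Concentration of the free energy}. Both $\log Z_\theta$ and $\log Z^a$ have variance at most $CN$. Indeed, by rotation invariance their laws given $g$ do not depend on $g$. Given $g$, the field $V$ is Gaussian with covariance dominated by its covariance under $\PP$, so the Gaussian Poincar\'e inequality applies. The Cameron--Martin gradient of $\log Z$ in $V$ is the posterior mean of the gradient of $\log{\cal L}$. By Jensen's inequality its mean square is at most
\[
\epsilon^{-2}\,\tilde\E|T-\sqrt{1-\epsilon}\,{\cal O}|^2\le CN .
\]
The noise $B$ contributes at most $(\theta n+\eta^2)N$.

{\bf Concentration of the overlap}. Let $m$ be the conditional mean of $g(a)$ during the partial observation. The information available lies between that at time $\theta$ and that at time $\theta+\eta^2$. Hence $\tilde\E|m-\hat g_\theta(a)|^2\le3\eta nN$ by \eqref{good}, and also $|m|\le\sqrt N$. The first equation of \eqref{filter}, applied to this observation, gives
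\[
\tilde\E\,\Big|\log Z^a-\log Z_\theta-\frac{\eta^2}2|\hat g_\theta(a)|^2\Big|\le C\eta^{5/2}N+\eta\sqrt N .
\]
Together with the variance bound, this shows that for large $N$ the variable $|\hat g_\theta(a)|^2/N$ is within $C\sqrt\eta$ of its mean in $L^1$. By polarization the same holds for the matrix $\hat Q_{xy}=\hat g_{\theta,x}\cdot\hat g_{\theta,y}/N$. Its mean $\bar Q$ is symmetric and nonnegative, and $\bar Q\le1$ by Jensen's inequality. The law of $(g,V,y_\theta)$ is invariant under lattice translations. Therefore $\bar Q\in{\cal Q}$.

Let $g^1,g^2$ be independent samples from the posterior at time $\theta$, with overlap $Q$. Expand each $g^i$ around $\hat g_\theta$. The conditional mean square of $N(Q-\hat Q)_{xy}$ is then at most $\|{\rm Cov}_\theta\|_{\rm HS}^2+2N\|{\rm Cov}_\theta\|_{\rm HS}$, whose expectation is $o(N^2)$ by \eqref{good}. Hence, for a suitable $C$ independent of $\eta$ and for large $N$, the event $U=\{\|Q-\bar Q\|\le C\sqrt\eta\}$ has probability at least $1/2$.

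{\bf Restricted second moment}. Chebyshev's inequality for $\log Z_\theta$ and Bayes' formula give
\[
\tfrac14\,e^{{\cal S}-C\sqrt N}\le\tilde\E[Z_\theta{\bf 1}_U]=\iint_U\E[{\cal L}(g^1,V){\cal L}(g^2,V)]\,e^{\theta g^1\cdot g^2}\,\pi(dg^1)\pi(dg^2).
\]
Under $\pi\otimes\pi$, the matrix $Q$ is an $n\times n$ corner of a Haar orthogonal matrix of size $N-1$. Its density is $\det(1-QQ^T)^{(N-2-2n)/2}$, up to a factor polynomial in $N$. Since $\theta g^1\cdot g^2\le\eta nN$,
\[
\limsup_{N\to\infty}\frac{\cal S}{Nn}\le\eta+\sup\{\Psi(Q):\ {\rm dist}(Q,{\cal Q})\le C\sqrt\eta\}.
\]
The function $\Psi$ is upper semicontinuous and $\cal Q$ is compact. Letting $\eta\to0$ proves Proposition \ref{P4}.

\section{2. The two-replica exponent}

{\bf Gaussian calculation}. In this section $\rho$ and $\kappa$ include a factor $1-\epsilon$ unless stated otherwise, and $j,\omega,\beta$ are formed from them by \eqref{jwb}. We have
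\[
\E[{\cal L}(g^1,V){\cal L}(g^2,V)]=\prod_x\frac{p_x(T^1_x,T^2_x)}{\gamma_1(T_x^1)\gamma_1(T^2_x)},
\]
where $p_x$ is the joint density of the two vectors $\sqrt{1-\epsilon}\,{\cal O}^i_x$, each with independent noise of variance $\epsilon$ added. Let $w=u^1_x-u^2_x$ and $s=|w|^2/2N$. Differentiating \eqref{cov} shows that the cross-covariance of these vectors is $\rho{\bf 1}$ on gradient components orthogonal to $w$. On the pair formed by the gradient along $w$ and the trace, it is
\[
\begin{pmatrix}\rho-2s\kappa&\kappa\sqrt{2s}\\-\kappa\sqrt{2s}&\kappa\end{pmatrix}+O(1/N).
\]
The full covariance has spectrum in $[\epsilon,2]$ and depends continuously on $w/\sqrt N$. All scalar products among $w$, $T^1_x$ and $T^2_x$, divided by $N$, are affine in $Q$. This gives the asserted form $e^{Nn{\cal C}(Q)+O(1)}$ with ${\cal C}$ continuous.

Now let $Q\in{\cal Q}$ have eigenvalues $Q_k$. We may assume $Q_k<1$, since otherwise $\Psi=-\infty$. All sites are equivalent, and $s=n^{-1}\sum_k(1-Q_k)/\tilde A_k^2$. Write $\int^L_k=n^{-1}\sum_{k\ne0}$ and
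\[
r_k=\frac{1-Q_k}{1-\rho},\qquad r_k^+=\frac{1+Q_k}{1+\rho}=1+\beta(1-r_k),\qquad G=\int^L_k\frac{r_k}{A_k}.
\]
The expression for $s$ becomes
\begin{equation}\label{constraint}
\int_k^L\frac{r_k}{A_k^2}+\frac{W^2}4r_0=j .
\end{equation}

Pass to sums and differences of the two replicas, divided by $\sqrt2$. The gradient targets then have squared norms $N[4F+\int^L_k(1+Q_k)]$ and $N\int_k^L(1-Q_k)$. Their components along $w$ are $0$ and $-\sqrt{Ns}\,G/j$. The trace targets are $\sqrt{2N}\xi$ and $0$.

The transverse sums and differences have variances $1\pm\rho$. The longitudinal sum and the trace difference have target zero and are independent of the rest. The trace sum has variance $1+\kappa$. Given that it equals its target, the longitudinal difference has mean $\sqrt{Ns}\,\xi/\omega$ and variance $s(1/j+1/\omega)$. Relative to treating all gradient components as transverse, the trace and longitudinal terms therefore contribute
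\[
\frac{\xi^2}{2\omega}+\frac{G^2}{2j}-\frac{(G/j+\xi/\omega)^2}{2(1/j+1/\omega)}=\frac{(\xi-G)^2}{2(j+\omega)} .
\]
Collecting terms,
\begin{align}
{\cal C}&=(1-\beta)F+\frac{(\xi-G)^2}{2(j+\omega)}-\frac12\log(1-\rho^2)+\int^L_k\frac{\rho Q_k-\rho^2}{1-\rho^2},\label{C}\\
\Psi&=(1-\beta)F+\frac{(\xi-G)^2}{2(j+\omega)}-\int_k^L\big[\phi(r_k)+\phi(r_k^+)\big]+\frac{\log(r_0r_0^+)}{2n}.\label{Psi}
\end{align}
To prove Proposition \ref{P5} we treat $s\ge S$ and $s\le S$ separately. Here $S\ge1$ is large and independent of $L$ and $\delta$.

{\bf Distant replicas}. Take $S$ so large that $\rho\le1/2$ for $s\ge S$. Then $j\le2s$, $r_k\le2$, and $G^2\le j\int^L_kr_k\le4s$. Also $\xi\le3$, $1/\omega\le2\kappa$ and $s\kappa(s)\le2\rho(s/2)$. So \eqref{C} gives ${\cal C}\le C(1+\Sst)\rho(s/2)$ with an absolute constant $C$.

For $\tilde A_0\le\lambda\le t$, the fraction of modes with $\tilde A_k\le\lambda$ is at least $m=c_0(\lambda/t)^{d/2}$, where $c_0$ depends only on $d$. Choose $\lambda$ by $2\lambda^2s=m$. Then $m=c_1(t^2s)^{-\alpha}$, and $\lambda\le t$ if $S$ is large. With $c_d$ small enough and $S$ large, \eqref{tail} gives ${\cal C}\le m/8$.

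If $\lambda\ge\tilde A_0$, the mean of $1-Q_k$ over the modes with $\tilde A_k\le\lambda$ is at most $\lambda^2s/m=1/2$. Hence
\[
\frac1{2n}\sum_k\log(1-Q_k^2)\le-\frac1{2n}\sum_kQ_k^2\le-\frac m8,
\]
and $\Psi\le0$. If $\lambda<\tilde A_0$, then $n\Psi\le nm/8\le C(L^{(4-d)/2}/W)^{d/2}$, which is $o_L(1)$ by \eqref{window}.

{\bf Replicas at bounded distance}. For $s\le S$, \eqref{constraint} gives $r_0=O(W^{-2})$. As $r_0^+\le2$, the last term of \eqref{Psi} is negative for large $L$.

Put $X=(\xi-G)/(j+\omega)$, and for $Y>0$ put $q_k=((A_k+X)^2+Y^2)/A_k^2$. The inequality $\phi(qr)\ge0$ reads $\phi(r)\ge\frac12\log q-\frac12(q-1)r$. With \eqref{constraint} it gives
\[
\int_k^L\phi(r_k)-\frac{(\xi-G)^2}{2(j+\omega)}\ \ge\ \int^L_k\frac12\log q_k-\frac j2Y^2-\xi X+\frac\omega2X^2 .
\]
Next, $\phi(1+x)/x^2$ is decreasing, so $\phi(r^+)\ge\phi(1+\beta)(1-r)^2$. Moreover $(1-r)^2\ge1-(1-b)_+^2-2br$ for $r,b\ge0$, and we take $b=\lambda^2/A_k^2$. Let $\Lambda^L$ and $\Gamma^L$ denote \eqref{Lam} and \eqref{Gam} with $\int_k^L$ in place of $\int_k$. We have shown
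\begin{equation}\label{dual}
\Psi\le(1-\beta)F-\Big[\Lambda^L_j(X)-\xi X+\frac\omega2X^2\Big]-\phi(1+\beta)\Gamma^L(j).
\end{equation}

Removing the factor $1-\epsilon$ increases $j$ and decreases $\omega$ and $\beta$. At fixed $X$ this increases the right side of \eqref{dual}, so we may use the original $j,\omega,\beta$. Taking $Y=1$ shows that the right side is negative for $|X|\ge X_0$, with $X_0$ independent of $L$ and $\delta$.

Consider a point $(s,X)$ of the compact set $[0,S]\times[-X_0,X_0]$. By \eqref{crit} and $F<\Sst$, there are $Y>0$ and $\lambda$ that make the right side strictly negative when $\xi=\xi_c$ and $L=\infty$. By continuity and convergence of Riemann sums, the same choice works in a neighborhood of that point, for small $\delta$ and large $L$. A finite subcover gives $\delta>0$ such that $\Psi<0$ for all $s\le S$ and large $L$. This proves Proposition \ref{P5}.

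\section{3. Stability of the planted configuration}

We prove Lemma \ref{L6}. The first bound in \eqref{well} holds because ${\cal O}-\sqrt{1-\epsilon}\,T$ has covariance $n^{-2}{\bf 1}$ and $|T_x|\le C\sqrt N$.

The traceless part of $\nabla^2V_x(u_x)$ is independent of $\cal O$. Under $\tilde\PP$ the Hessian at $u$ is therefore $A+\bigoplus_xH_x+\sqrt{1-\epsilon}\,\xi$, up to an error whose norm vanishes in probability as $N\to\infty$. The $H_x$ are independent GOE matrices with limiting spectrum $[-2,2]$. By the strong convergence theorem for the GOE \cite{Schultz}, the spectrum of $A+\bigoplus_xH_x$ lies, with probability tending to one, in any given neighborhood of the spectrum of $A+J+J^*$. Here $J=\bigoplus_xl_x$, and the $l_x$ are free creation operators, $l_x^*l_y=\delta_{xy}$. As in \cite{Lehner}, with $R=(A+\mu_c)^{-1}$,
\[
0\le(R^{-1/2}+R^{1/2}J)^*(R^{-1/2}+R^{1/2}J)=A+J+J^*+\mu_c+R_{00}.
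\]
Since $\mu_c+R_{00}\to\xi_c$ as $L\to\infty$, the Hessian at $u$ typically lies between $3\delta/4$ and a constant independent of $L$.

It remains to extend this to a ball. Under $\PP$, consider the Gaussian process $N\partial_e^3V_x(u_x+\sqrt Nw)$, indexed by $|w|\le1$ and $|e|=1$. Its variance is bounded and its canonical metric is Lipschitz, uniformly in $N$. By Dudley's bound and Gaussian concentration, its supremum is at most $C\sqrt N$ with probability $1-e^{-N}$. The planted field is a sample of $\PP$ plus a Cameron--Martin element with $\|h_x\|\le|T_x|+|{\cal O}_x|$, where ${\cal O}_x$ is evaluated on that sample. Typically this is at most $C\sqrt N$, so by \eqref{CM} the planted field obeys the same bound on third derivatives. The Hessian thus changes by at most $Cr$ in norm on $|u'-u|\le r\sqrt N$, for $r\le1$, with $C$ independent of $L$. Taking $r$ small proves the lemma.

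\section{4. Explicit verification of the criterion}

{\bf A general lower bound}. Let $d\le3$ and $\ell(\mu)=\int_k\log(1+\mu/A_k)$. For $j\ge1$ define $\mu_j$ by $I_2(\mu_j)=j$, so that $\mu_1=\mu_c$. Differentiation in $j$ gives
\begin{equation}\label{Sj}
\Sigma_j:=\ell(\mu_j)-\mu_jI_1(\mu_j)-\frac j2\mu_j^2=\frac12\int_j^\infty\mu_i^2\,di,\qquad
\xi_j:=I_1(\mu_j)+j\mu_j=\xi_c+\int_1^j\mu_i\,di .
\end{equation}
Note that $\Sigma_1=\Sst$. Let $v=j^{-1}\int_kA_k^2(A_k+\mu_j)^{-4}$, so that $v\le1-\mu_jI_3(\mu_j)/I_2(\mu_j)$.

\begin{lemma}\label{L7}
For $0\le\sigma\le\frac23(1-v)$ and all real $X$,
\begin{equation}\label{low}
\Lambda_j(X)-\xi_cX+\frac\omega2X^2\ \ge\ \Sigma_j+(\xi_j-\xi_c)X+\frac{\omega-j}2X^2+\frac\sigma2\,j\,(\mu_j-X)_+^2 .
\end{equation}
\end{lemma}

{\it Proof.} Write $\mu=\mu_j$, $\zeta=\mu-X$ and $R=(A_k+\mu)^{-1}$. By \eqref{Sj}, the claim is
\[
\Xi:=\Lambda_j(X)-\ell(\mu)+\zeta I_1(\mu)\ge-\frac j2\zeta^2+\frac\sigma2j\zeta_+^2 .
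\]
Put $q=(1-\zeta R)^2+Y^2R^2$, so that $\Xi=\max_{Y\ge0}\{\int_k(\frac12\log q+\zeta R)-jY^2/2\}$. At the maximizer set $r=1/q$ and $j'=\int_krR^2$. Optimality in $Y^2$ gives $j'\le j$ and $Y^2(j-j')=0$. Since $\frac12\log q=\phi(r)+\frac12r(q-1)$,
\[
\Xi=\int_k\big[\phi(r)-\zeta(r-1)R\big]+\frac{\zeta^2}2j' .
\]
The elementary bound $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$ at $x=1/r$ shows that, for every real $\psi$,
\[
\phi(r)\ge\frac{3(r-1)^2}{4(1+2r)}\ge\psi\,(r-1)-\frac{1+2r}3\psi^2 .
\]
The choice $\psi=\zeta R$ gives $\Xi\ge-\zeta^2(j/3+j'/6)\ge-j\zeta^2/2$. For $\zeta\ge0$ take $\psi=\zeta A_kR^2=\zeta R-\zeta\mu R^2$. Then
\[
\Xi\ge\zeta\mu(j-j')-\zeta^2\Big(\frac{vj}3+\frac{j'}6\Big)\ge-\frac{1+2v}6\,j\zeta^2 ,
\]
as required. \qed

In particular $\Phi(1,1)\ge\Sst$, which is \eqref{crit} at $s=0$. For $s>0$ introduce the dimensionless quantities
\[
p=\frac\omega j-1,\qquad D=\frac{\xi_j-\xi_c}{j\mu_j},\qquad a_1=\frac{\Sigma_j}{j\mu_j^2},\qquad a_2=\frac{\Sigma_1-\Sigma_j}{j\mu_j^2}.
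\]
When $p\ge0$, minimizing \eqref{low} over $X$ gives
\begin{equation}\label{master}
\frac{\Phi(j,\omega)-(1-\beta)\Sst}{j\mu_j^2}\ \ge\ \beta a_1-(1-\beta)a_2+\frac{\sigma p+2\sigma D-D^2}{2(p+\sigma)} .
\end{equation}
Suppose that $2\mu I_3/I_2\ge1/b$ for all $\mu$, with $b>1/2$ and $b\ne1$. Then $i^b\mu_i$ is nondecreasing, while $\mu_i$ is decreasing. From \eqref{Sj},
\begin{equation}\label{bbounds}
\beta a_1-(1-\beta)a_2\ge\frac{1-(1-\beta)j^{2b-1}}{2(2b-1)},\qquad1-\frac1j\le D\le\frac{j^{b-1}-1}{b-1},
\end{equation}
and any $\sigma\le1/(3b)$ is allowed in Lemma \ref{L7}.

\medskip
{\bf Results in dimension one, $d=1$}. Here $I_1=(\mu(\mu+4t))^{-1/2}$. With $y=\mu/(\mu+4t)\in(0,1)$, differentiation gives
\[
1-\frac{\mu I_3}{I_2}=\frac{(1-y)(1+3y)}{4(1+y)}\le\frac13,\qquad v=\frac{(1-y)^2(1+5y)}{8(1+y)}\le\frac14 .
\]
So we may take $b=3/4$ and $\sigma=1/2$.

The hypothesis in Theorem \ref{T1}(a) is $\kappa\le j^{-2}$, whence $p\ge(j-1)^2/(2j)$. It also says that $(1-\rho)^{-1}-s^{-1}$ is nondecreasing. The limit of this function is one, so $j\le1+s$ and $\rho\le1/(1+s)$. This gives \eqref{tail}. It also gives $1-\beta\le2/(1+j)\le j^{-1/2}$, so the first lower bound in \eqref{bbounds} is nonnegative.

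Put $z=j^{1/4}$. Then $D\le4(z-1)/z$, and $p\ge8(z-1)^2/z$ because $j-1\ge4z^{3/2}(z-1)$. The numerator $p/2+D-D^2$ in \eqref{master} is concave in $D$ and nonnegative at $D=0$. At $D=4(z-1)/z$ it is at least $4(z-1)(z-2)^2/z^2\ge0$. Hence \eqref{crit} holds.

For $\rho=e^{-s}$ the hypothesis reads $s/2\le\sinh(s/2)$. For $\rho=(1+s/a)^{-a}$, with $e^x=1+s/a$, it reads $a\sinh(x/2)\le\sinh(ax/2)$, which is true for $a\ge1$. This proves Theorem \ref{T1}(a).

\medskip
{\bf Results in two dimensions, $d=2$}. For $\rho=e^{-s}$ the condition \eqref{tail} is clear, and
\[
j=\frac s{1-e^{-s}}\le1+\frac s2+\frac{s^2}{12},\qquad\beta=\tanh\frac s2=1-\frac1\omega,\qquad p=\frac{\sinh s}s-1\ge\frac{s^2}6+\frac{s^4}{120}.
\]
The Green function of the square lattice gives $I_1=2{\sf K}/(\pi(\mu+4t))$ and $I_2=2{\sf E}/(\pi\mu(\mu+8t))$. Here ${\sf K},{\sf E}$ are the complete elliptic integrals of modulus ${\sf k}=4t/(\mu+4t)$. Put $y^2=\mu/(\mu+8t)$. The classical inequality ${\sf E}\ge\sqrt{1-{\sf k}^2}\,{\sf K}$ gives
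\[
\frac{2\mu I_3}{I_2}=1+\frac\mu{\mu+8t}-\frac\mu{\mu+4t}\Big(\frac{\sf K}{\sf E}-1\Big)\ge1-y+y^2+\frac{2y^2}{1+y^2}\ge\frac{10}{11}.
\]
For the last step, the expression is at least $1-y+2.8y^2\ge0.91$ if $y\le1/3$, and at least $3/4+1/5$ otherwise. We may therefore take $b=11/10$ and $\sigma=0.3$.

Since $j\le(1+s/20)^{10}$, we have $D\le s/2$ and $j^{1/5}\le1+p_0$, where $p_0=s/10+s^2/400$. Multiplying \eqref{master} by $2(p+\sigma)$ and using \eqref{bbounds}, it suffices to show
\begin{equation}\label{d2}
\frac56\,\frac{p+0.3}{p+1}\,(p-p_0)+0.3\,p+0.6\,D-D^2\ge0 .
\end{equation}
Note that $p-p_0\ge-s(1-s)/10$, and that the left side is concave in $D$.

If $s\le1$, then $D\ge1-1/j\ge s/3$. On $[s/3,s/2]$ one has $0.6D-D^2\ge s(1-s)/5$. The first term of \eqref{d2} is at least $-s(1-s)/12$, so \eqref{d2} holds.

If $s\ge1$, the first term is nonnegative, and only $D=s/2$ needs checking. For $s\le3/2$ the other terms sum to at least $0.3s-0.2s^2\ge0$. For $s\ge3/2$ we have $p\ge0.4$, so $(p+0.3)/(p+1)\ge1/2$. The left side of \eqref{d2} is then at least $s\,(0.258-0.132\,s+0.0059\,s^3)$. The minimum of the bracket over $s>0$ is attained near $s=2.73$ and exceeds $0.01$. This proves Theorem \ref{T1}(b).

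\medskip
{\bf Results in three dimensions, $d=3$}. Again $\rho=e^{-s}$. Here we need a better value of $\sigma$, and also the term $\Gamma$. The density of states of $A$ is proportional to $A^{1/2}\psi(A/t)$, with $\psi$ bounded and $\psi(0^+)=1$. Since $\mu_j\le1$, dominated convergence gives the following asymptotics as $t\to\infty$, with relative errors uniform in $j$:
\[
\mu_j\sim\frac{\mu_c}{j^2},\qquad a_1\sim\frac16,\qquad a_2\sim\frac{j^3-1}6,\qquad D\sim j-1,\qquad v\sim\frac58 .
\]
Taking $\lambda=\mu_j$ in \eqref{Gam} gives $\Gamma(j)\ge(c_*-o(1))j\mu_j^2$, where $c_*=\frac{128}{15\pi}-2>0.716$.

We claim that \eqref{master} holds with $\sigma=1-o(1)$. Put $x=X/\mu_j$. In units of $j\mu_j^2$, the $X$-dependent part of \eqref{low} is $Dx+\frac p2x^2+\frac\sigma2(1-x)_+^2$, and its minimum is at most $\sigma/2$. Lemma \ref{L7} allows $\sigma=1/5$, and $D\le C(1+p)$. So there is a constant $x_0$ such that, already with $\sigma=1/5$, this part exceeds $1$ for $x\le-x_0$. It is thus enough to improve Lemma \ref{L7} for $0\le\zeta\le(1+x_0)\mu$.

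In the notation of its proof, choose $Y^2=4\mu\zeta$. Then
\[
\Xi\ge\int_k\Big[\frac12\log q+\zeta R-2\mu\zeta R^2\Big]=\frac12\int_k\big[\log q-(q-1)+\zeta^2R^2\big].
\]
In this range $q$ is bounded below and $|q-1|\le C\zeta R$, so the integrand is $O(\zeta^2R^2)$. Its integral against the pure density $A^{1/2}dA$ vanishes. To see this, use
\[
\int_0^\infty\Big[\log\frac{A+z}{A+\mu}-\frac{z-\mu}{A+\mu}\Big]A^{1/2}dA=\pi\sqrt\mu\,(z-\mu)-\frac{2\pi}3\big(z^{3/2}-\mu^{3/2}\big)
\]
at $z=X+iY=(\sqrt\mu+i\sqrt\zeta)^2$. The real part is $\pi\sqrt\mu\,\zeta$, which equals $2\mu\zeta\int_0^\infty R^2A^{1/2}dA$. Hence $\Xi\ge-o(1)j\zeta^2$, proving the claim.

Add $c_*\phi(1+\beta)$ to the right side of \eqref{master} and insert the limiting values, using $1/(1+p)=j(1-\beta)$. The result is
\begin{equation}\label{d3}
\frac23\,\beta\,\Big[1+\frac32c_*\frac{\phi(1+\beta)}\beta-\chi(s)\Big],\qquad\chi(s)=\frac{2(j-1)^3}{e^s-1}.
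\end{equation}
We show that the bracket is positive. One computes
\[
\frac{\chi'}\chi=\frac{j\,[3s-4(j-1)]}{s(j-1)} .
\]
Since $j$ is convex in $s$, the ratio $(j-1)/s$ increases. So $\chi$ increases up to the point $s_*$ where $j-1=3s/4$, and then decreases. At $s=3.5$ the ratio is $0.745\ldots$, so $s_*>3.5$. As $s^3/(e^s-1)$ decreases for $s>3$,
\[
\max\chi=\frac{27}{32}\,\frac{s_*^3}{e^{s_*}-1}\le\frac{27}{32}\,\frac{3.5^3}{e^{3.5}-1}<1.127 .
\]
For $s\le2$ we have $\chi\le\chi(2)<0.71$. For $s\ge2$, the increasing function $\phi(1+\beta)/\beta$ exceeds $0.128$, so the first two terms in the bracket exceed $1.137$. Thus \eqref{d3} is positive for all $s>0$.

To return to finite $t$, write the quantity under study as a sum of positive terms minus $(1-\beta)a_2+D^2/(2(p+\sigma))$. Both parts converge with uniform relative error. In the limit, the ratio of the negative part to the positive part is continuous and less than one. It tends to $3/7$ as $s\to0$ and to $0$ as $s\to\infty$, so it is bounded away from one. Hence \eqref{crit} holds for all $s$ once $t$ is large. This proves Theorem \ref{T1}(c).

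\medskip
{\bf Strong disorder}. Let $d\le3$ and $\rho(s)\le Cs^{-\alpha}$. As $t\to0$ one has $\Sst=\log(1/t)+O(1)$, so \eqref{tail} holds for small $t$.

Replacing $Y$ by $Y/\sqrt j$ in \eqref{Lam} shows that $\Lambda_j\ge\Lambda_1-\frac12\log j$. Therefore $\Phi(j,\omega)\ge\Sst-\frac12\log j$, and \eqref{crit} holds whenever $\log j\le2\beta\Sst$. On $\{\beta\le1/2\}$ the ratio $(\log j)/\beta$ is bounded independently of $t$. For small $t$, this argument thus covers all $s$ with $j\le e^{\Sst}$.

Let now $j\ge e^{\Sst}\ge c/t$. Then $s$ is large, $j\le2s$, and $\omega\ge1/(2\kappa)\ge j/(8\rho(s/2))\ge2j$. Since $\mu_i\le i^{-1/2}$, we have $\xi_j-\xi_c\le2\sqrt j$. Lemma \ref{L7} with $\sigma=0$ gives $\Phi\ge\Sigma_j-4j/\omega$, and so
\[
\Phi(j,\omega)-(1-\beta)\Sst\ \ge\ \Sigma_j-C(1+\Sst)\,j^{-\alpha}.
\]
Keeping only the modes with $A_k\le\mu$ gives $I_2(\mu)\ge c\mu^{-2}\min(1,(\mu/t)^{d/2})$. It follows that $\Sigma_j\ge\frac j2\mu_{2j}^2\ge c\min(1,(t^2j)^{-\alpha})$. Hence $j^\alpha\Sigma_j\ge c\,t^{-\alpha}$, which exceeds $C(1+\Sst)$ for small $t$. This proves Theorem \ref{T1}(d).

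\end{document}
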